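# THE LIMITS OF ONESHOT PRIVATE SELECTION: MATROIDS, AND A QUADRATIC LOWER BOUND FOR EVERY NOISE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oneshot private selection adds noise to $m$ query values once and returns the best $k$ items. With Gumbel noise its privacy cost does not grow with $m$. We ask how far this extends when the selected $k$-set must belong to a public family. First, for consistent queries, the oneshot Gumbel mechanism that releases the selected noisy values satisfies $(k,\mu)$-Gumbel differential privacy if and only if the family consists of the bases of a matroid. Second, for some families no choice of noise helps. We construct families with $\ln m=O(\ln^2k\ln\ln k)$ on which every $(\varepsilon,\delta)$-differentially private oneshot mechanism has worst-case expected error $\Omega(k^2/(\varepsilon+\delta))$, for unit sensitivity, $\varepsilon\le1$ and $\delta\le0.1$. The noise may have any data-independent joint distribution, and the minimum may be replaced by a soft minimum. The bound is tight up to a factor $O(\ln m)$ when $\delta\le\varepsilon$. On the same families a peeling algorithm has error $O(k^{3/2}\sqrt{\ln(1/\delta)}\ln m/\varepsilon)$. Thus peeling can beat every oneshot mechanism by a factor of nearly $\sqrt k$.

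## 1 INTRODUCTION

Differential privacy (DP) (Dwork et al., 2006) offers two standard ways to select $k$ of $m$ items. A *peeling* algorithm makes $k$ private choices in turn. A *oneshot* algorithm perturbs all query values once and then runs a non-private optimizer. The second approach is attractive because it can use any existing solver, including one that enforces constraints on the selected set.

Anonymous (n.d.) studies Gumbel noise for this task. That work releases each selected index together with its noisy value, and introduces $(k,\mu)$-Gumbel differential privacy (GumDP) to describe $k$ Gumbel releases of consistent queries. It treats peeling only, and suggests that oneshot algorithms may perform better. It also argues that the noise distribution should be chosen to suit the selection problem.

We determine how far both ideas can be taken under constraints. The guarantee $(k,\mu)$-GumDP carries over to oneshot selection exactly as far as matroids. Outside matroids, there are families on which even the best noise distribution, designed for the family and with arbitrary correlations, loses almost all the benefit of approximate DP. Peeling keeps that benefit on the same families.

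### 1.1 Related Works

For unconstrained top-$k$ selection, Durfee & Rogers (2019) showed that oneshot Gumbel noise reproduces the peeling exponential mechanism. Dwork et al. (2021) and Qiao et al. (2021) analyzed oneshot Laplace noise. In these results the noise grows as $\sqrt k$ and the total error as $k^{3/2}$, up to logarithms. Steinke & Ullman (2017) proved that this order is necessary.

Sealfon (2016) introduced selection of subgraphs with private edge weights. When neighboring inputs are close in $\ell_1$, Laplace perturbation has error $O(k\ln(em/k)/\varepsilon)$ for every family of $k$-sets; see Imola et al. (2026, Section 6). We consider $\ell_\infty$ neighbors, for which one person may affect every query. In this model Hladík & Tětek (2024) showed that spanning trees require quadratic error under pure DP, and that noise calibrated to release all the weights is suboptimal. Pagh et al. (2025) then showed that, under approximate DP, a much smaller Gumbel perturbation attains the optimal exponent $3/2$ for spanning trees.

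The positive direction of our Theorem 1 combines the greedy viewpoint of Pagh et al. (2025) with the Gumbel identities of Anonymous (n.d.). The contribution of this paper is the converse and the lower bound. We know of no earlier lower bound for this problem that covers all noise distributions and separates them polynomially from general private algorithms.

The construction borrows three ideas. It uses a hierarchical lattice as in Derrida & Griffiths (1989), with offsets that are a deterministic version of the cascades of Ruelle (1987). The unusually small fluctuation of its optimum is an instance of superconcentration (Chatterjee, 2014). The reduction from correlated to independent noise uses a sampling argument in the style of Newman (1991).

### 1.2 Contributions

- **The exact range of GumDP.** For each fixed $\mu>0$ and consistent queries, oneshot Gumbel selection with released values is $(k,\mu)$-GumDP if and only if the feasible sets are the bases of a matroid (Theorem 1).
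- **A lower bound for every noise distribution.** For $\varepsilon\le1$ and $\delta\le0.1$, there are families on which every private oneshot mechanism has error $\Omega(\Delta k^{2-2\eta}/(\varepsilon+\delta))$, where $\Delta$ is the sensitivity (Theorem 2). Here $m$ is polynomial in $k$ for fixed $\eta\in(0,1/2]$, and quasi-polynomial $m$ gives the exponent $2$. For i.i.d. noise, the paths of a series-parallel multigraph already suffice.
- **A separation from peeling.** On those families, a peeling algorithm that runs in time polynomial in $m$ has error $O(\Delta k^{3/2}\sqrt{\ln(1/\delta)}\ln m/\varepsilon)$ (Theorem 3 and Corollary 1).

**Notations:** We write $[m]=\{1,\dots,m\}$ and $h(S)=\sum_{j\in S}h_j$. The exponential distribution with rate $\lambda$ is $\mathrm{Exp}(\lambda)$. The distribution $\mathrm{Gum}(\mu,\gamma)$ is that of $\mu+\gamma\ln E$ with $E\sim\mathrm{Exp}(1)$. The soft minimum of numbers $x_i$ at temperature $\tau>0$ is $-\tau\ln\sum_ie^{-x_i/\tau}$, and at $\tau=0$ it is the minimum. We write $f\asymp g$ when $f/g$ is bounded above and below by positive constants.

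**Mathematical details:** All proofs are given in the appendices.

## 2 ONESHOT SELECTION UNDER GUMBEL DIFFERENTIAL PRIVACY

The input is a vector $h\in\mathbb R^m$ of query values. Two inputs are *neighbors* if $\|h-h'\|_\infty\le\Delta$. They are *consistent neighbors* if, in addition, $h\le h'$ or $h\ge h'$ coordinatewise. A nonempty family $\mathcal F$ of $k$-subsets of $[m]$ is public. The *error* of a mechanism that outputs $\hat S\in\mathcal F$ is

$$\sup_h\Big(\mathbb E\,h(\hat S)-\min_{S\in\mathcal F}h(S)\Big).$$

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $P(\mathcal M(h)\in E)\le e^\varepsilon P(\mathcal M(h')\in E)+\delta$ for all neighbors $h,h'$ and all events $E$.

Let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$ (Dong et al., 2022).

**Definition 2** (Anonymous, n.d.)**.** For an integer $r\ge1$, let $B_\mu^r$ be the largest convex function below both

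$$T(\mathrm{Gum}(0,1)^r,\mathrm{Gum}(\mu,1)^r)\quad\text{and}\quad T(\mathrm{Gum}(\mu,1)^r,\mathrm{Gum}(0,1)^r).$$

A mechanism is $(r,\mu)$-GumDP if $T(\mathcal M(h),\mathcal M(h'))\ge B^r_\mu$ for all neighbors.

We add the words "for consistent neighbors" when a definition is imposed only on such pairs.

### 2.1 The Oneshot Gumbel Mechanism

---
**Algorithm 1** Oneshot Gumbel Selection

**Input:** query values $h$, family $\mathcal F$, scale $\gamma$

1. Set $\tilde h_j=h_j+z_j$ with independent $z_j\sim\mathrm{Gum}(0,\gamma)$.
2. Compute $\hat S=\arg\min_{S\in\mathcal F}\tilde h(S)$.

**Output:** $\hat S$ and $(\tilde h_j)_{j\in\hat S}$

---

Algorithm 1 releases $k$ Gumbel-perturbed values. One might therefore expect it to cost the same as $k$ Gumbel mechanisms, whatever the family.

### 2.2 A Characterization of Matroids

Call $S,S'\in\mathcal F$ *adjacent* if their indicator vectors span an edge of the convex hull of all indicator vectors of $\mathcal F$. Gelfand et al. (1987) proved that $\mathcal F$ is the family of bases of a matroid if and only if $|S\setminus S'|=1$ for every adjacent pair.

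**Theorem 1.** *Fix $\gamma,\Delta>0$ and let $\mu=\Delta/\gamma$.*

*(a) If $\mathcal F$ is the family of bases of a matroid, then Algorithm 1 is $(k,\mu)$-GumDP for consistent neighbors.*

*(b) Suppose $\mathcal F$ has an adjacent pair with $|S\setminus S'|=d\ge2$. If Algorithm 1 is $(r,\mu)$-GumDP for consistent neighbors, then $r\ge k+(d-1)/2$.*

*Hence Algorithm 1 is $(k,\mu)$-GumDP for consistent neighbors if and only if $\mathcal F$ is the family of bases of a matroid.*

For example, perfect matchings in $K_{k,k}$ require $r\ge(3k-1)/2$, since two matchings that form a Hamiltonian cycle are adjacent. Part (b) concerns the tail of the trade-off function and uses the released values. The next section gives a much larger loss, at ordinary privacy parameters and with only the set released.

## 3 ONESHOT SELECTION WITH ARBITRARY NOISE

**Definition 3** (Oneshot Mechanism)**.** A oneshot mechanism draws a pair $(z,\tau)\in\mathbb R^m\times[0,\infty)$ from a distribution that does not depend on $h$. It outputs $S\in\mathcal F$ with probability proportional to $\exp(-(h+z)(S)/\tau)$. When $\tau=0$, it outputs a uniformly random minimizer of $(h+z)(S)$.

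The distribution may depend on $\mathcal F,\Delta,\varepsilon$ and $\delta$. No independence, symmetry or moment condition is imposed. The class includes Gumbel, Laplace and correlated Gaussian perturbation. It also includes the exponential mechanism (McSherry & Talwar, 2007), with $z=0$ and $\tau=2k\Delta/\varepsilon$. That mechanism is $(\varepsilon,0)$-DP and has error at most

$$\tau\ln|\mathcal F|\le2\Delta k^2\ln m/\varepsilon.\tag{1}$$

### 3.1 The Hard Family and the Lower Bound

Fix $k\ge5$ and $\eta\in(0,1/2]$. Let $n=2^L$ be the largest power of two strictly below $k$, and set

$$N=\lceil(100/\eta)^{5/\eta}\rceil,\qquad m_0=(2N)^L,\qquad\theta_\ell=\tfrac12(1-\eta)^\ell,\qquad R=(1-\eta)^{-L}.$$

Since $1-\eta\ge4^{-\eta}$, we have $1\le R\le n^{2\eta}$.

For families on disjoint ground sets, the *parallel* composition is their union. The *series* composition consists of all unions of one set from each family. We use three building blocks.

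- The family $\mathcal A_0$ consists of one singleton. The family $\mathcal A_\ell$ is the parallel composition of $N$ *branches*, each of which is the series composition of two copies of $\mathcal A_{\ell-1}$. Thus $\mathcal A_L$ has $N^{n-1}$ sets of size $n$ on $m_0$ elements.
- The family $\mathcal C$ is the series composition of $n$ *bundles*. Each bundle is the parallel composition of one *good* element and $2400m_0$ *bad* elements.
- The family $\mathcal G$ is the parallel composition of $\mathcal C$ and two copies $\mathcal A^{(1)},\mathcal A^{(2)}$ of $\mathcal A_L$. Its ground set is denoted by $\Omega$.

Let $h^C$ be $0$ on good elements and $1$ on bad elements. Define $h^A\ge0$ on $\mathcal A^{(1)}$ and $\mathcal A^{(2)}$ as follows. In every copy of $\mathcal A_\ell$ with $\ell\ge1$, add $(\ln i)/(2^\ell\theta_\ell)$ to each element of the $i$-th branch. Every set of that branch then receives the offset $(\ln i)/\theta_\ell$. For $\zeta\in\mathbb R^\Omega$ and $s\in\{1,2\}$, let $X_s(\zeta)$ be the soft minimum of $(h^A+\zeta)(S)$ over $S\in\mathcal A^{(s)}$, at temperature $\tau$.

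The proof sets accuracy against privacy. Accuracy on $\mathcal C$ forces the noise on a typical element to be small. The offsets then make $X_1-X_2$ fluctuate only about as much as the noise on a *single* element. One person, however, can shift $X_1-X_2$ by $n\Delta$.

Call a random variable $X$ *$\theta$-tight at $y$* if $U=e^{\theta(y-X)}$ satisfies

$$P(U<1)\le0.01\qquad\text{and}\qquad P(U\ge t)\le24/t\quad\text{for all }t>0.$$

The first lemma is a distribution-free version of the fact that a minimum of Gumbel variables is again Gumbel. Each level doubles the size of the sets, while the fluctuation scale grows only by the factor $1/(1-\eta)$.

**Lemma 1.** *Let $X_{i,0},X_{i,1}$, $i\in[N]$, be i.i.d. and $\theta$-tight at $y$. Let $\theta'=(1-\eta)\theta$ and $0\le\tau\le1/(2\theta')$. Then the soft minimum over $i\in[N]$ of*

$$X_{i,0}+X_{i,1}+(\ln i)/\theta'$$

*is $\theta'$-tight at some $y'\le2y+3/\theta'$.*

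For a distribution $Q$ on $\mathbb R$, let $q_-$ and $q_+$ be its least quantiles of orders $p=1/(200m_0)$ and $0.99$. Call $(Q,\tau)$ *quiet* if $q_+-q_-\le1$ and $\tau\le1$, and *loud* otherwise. Put

$$D=\lceil n\ln N\rceil,\qquad\Gamma=\lceil7nR\rceil+D+2,\qquad K=n\Gamma+2.$$

**Lemma 2.** *For each $(Q,\tau)$ there is a function $g_{Q,\tau}:\mathbb R^\Omega\to[0,1]$ with the following properties. Expectations are over i.i.d. coordinates drawn from $Q$.*

*(a) If $(Q,\tau)$ is loud, then $\mathbb Eg_{Q,\tau}\ge1/150$. For every fixed $\zeta$, the set selected from $\mathcal C$ on input $h^C$, with noise $\zeta$ and temperature $\tau$, has expected cost at least $n\,g_{Q,\tau}(\zeta)/2$.*

*(b) If $(Q,\tau)$ is quiet, then $g_{Q,\tau}$ takes values in $\{0,1\}$ and $\mathbb Eg_{Q,\tau}\ge0.95$. Moreover, $g_{Q,\tau}(\zeta)=1$ implies $|X_1(\zeta)-X_2(\zeta)|\le20R$.*

*(c) Let $Q_z$ be the empirical distribution of the coordinates of $z\in\mathbb R^{m_1}$. As $(z,\tau)$ varies, there are at most $K^{m_1+1}$ distinct functions $\iota\mapsto g_{Q_z,\tau}(z\circ\iota)$ on the set of maps $\iota:\Omega\to[m_1]$.*

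Correlated noise could be tailored to one copy of $\mathcal G$. We prevent this by placing many overlapping copies on a common ground set. Let $m_1=500|\Omega|^2$ and $W=\lceil10^6m_1\ln K\rceil$.

**Lemma 3.** *There are injections $\iota_1,\dots,\iota_W:\Omega\to[m_1]$ such that, for every $z\in\mathbb R^{m_1}$ and $\tau\ge0$,*

$$\frac1W\sum_{w=1}^Wg_{Q_z,\tau}(z\circ\iota_w)\ \ge\ \mathbb Eg_{Q_z,\tau}-0.002.$$

Give each copy $w$ its own set $I_w$ of $k-n$ new elements, and define

$$\mathcal F_{k,\eta}=\{\iota_w(S)\cup I_w:\ w\in[W],\ S\in\mathcal G\}.$$

Let $\mathcal P_{k,\eta}$ be the family obtained from $\mathcal G$ alone by adding the same $k-n$ new elements to every set. It is the family of source-to-sink paths of a series-parallel multigraph. Both families consist of $k$-sets. Their ground sets have size $m=m_0^{O(1)}$, so

$$\ln m=O\big(\eta^{-1}\ln(1/\eta)\ln k\big).\tag{2}$$

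**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $k\ge5$, $\eta\in(0,1/2]$, $\Delta>0$, $\varepsilon\in(0,1]$ and $\delta\in[0,0.1]$. Every oneshot mechanism for $\mathcal F_{k,\eta}$ that is $(\varepsilon,\delta)$-DP for consistent neighbors has error at least*

$$\frac{c\,\Delta\,k^{2-2\eta}}{\varepsilon+\delta}.$$

*The same bound holds for $\mathcal P_{k,\eta}$ if the coordinates of $z$ are i.i.d. and $\tau$ is nonrandom.*

### 3.2 The Peeling Algorithm

For a list of subfamilies, let $\mathrm{Choose}(b)$ select one with probability proportional to $\exp(-\varepsilon_0v/(2b\Delta))$. Here $v$ is the least cost of a set in that subfamily, and $b$ is the size of its sets. This is Report Noisy Min with Gumbel noise applied to the values $v$.

---
**Algorithm 2** Peeling along the Decomposition

**Input:** query values $h$, family $\mathcal F_{k,\eta}$ or $\mathcal P_{k,\eta}$, parameters $\varepsilon,\delta$

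1. Set $\varepsilon_0=\varepsilon/(2\sqrt{k\ln(1/\delta)})$.
2. Use $\mathrm{Choose}(k)$ to select a copy of $\mathcal G$ together with one of its parts $\mathcal A^{(1)},\mathcal A^{(2)},\mathcal C$.
3. In $\mathcal C$, use $\mathrm{Choose}(1)$ to select an element from each bundle.
4. In a copy of $\mathcal A_\ell$ with $\ell\ge1$, use $\mathrm{Choose}(2^\ell)$ to select a branch, and recurse on both of its halves.

**Output:** the selected elements, together with the $k-n$ added elements of the copy

---

All values $v$ can be computed by dynamic programming in time polynomial in $m$.

**Theorem 3.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,0.1]$, Algorithm 2 is $(\varepsilon,\delta)$-DP for all neighbors. Its error is at most $12\Delta k^{3/2}\sqrt{\ln(1/\delta)}\ln m/\varepsilon$.*

### 3.3 Privacy-Utility Performance Comparison

Take $\eta=1/\log_2k$, so that $k^{2\eta}=4$. Equations (1) and (2) and Theorems 2 and 3 give the following.

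**Corollary 1.** *For every $k\ge5$ there is a family of $k$-subsets of $[m]$, with $\ln m=O(\ln^2k\ln\ln k)$, for which the following bounds hold whenever $\varepsilon\le1$ and $0<\delta\le\min\{\varepsilon,0.1\}$.*

| $(\varepsilon,\delta)$-DP mechanism | Error |
|---|---|
| Every oneshot mechanism | $\Omega(\Delta k^2/\varepsilon)$ |
| Exponential mechanism (oneshot) | $O(\Delta k^2\ln m/\varepsilon)$ |
| Algorithm 2 | $O(\Delta k^{3/2}\sqrt{\ln(1/\delta)}\ln m/\varepsilon)$ |

On this family, optimizing the noise and allowing $\delta>0$ improve on the pure-DP bound (1) by at most a factor $O(\ln m)$. When $\ln(1/\delta)$ is polylogarithmic in $k$, peeling beats every oneshot mechanism by a factor $\sqrt k/\mathrm{polylog}(k)$. With fixed $\eta<1/4$, a factor $k^{1/2-2\eta}/\mathrm{polylog}(k)$ remains for $m$ polynomial in $k$.

## 4 CONCLUSION

For consistent queries, oneshot Gumbel selection with released values has the privacy of $k$ Gumbel mechanisms exactly when the constraints form a matroid. For general families, the worst-case error of the best oneshot mechanism is quadratic in $k$ up to logarithmic factors, in the parameter range of Corollary 1. The obstacle is the small fluctuation of the perturbed optimum, and changing the noise distribution does not remove it.

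Theorem 2 concerns specific families, and its constants are large. It does not cover noise that depends on the data, or general noise attached to groups of elements, which is what Algorithm 2 uses. We do not determine the best error over all private mechanisms for an arbitrary family.

## REFERENCES

Anonymous. Private top-k selection under Gumbel differential privacy guarantees. Manuscript under double-blind review, n.d.

Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography*, pp. 635–658, 2016.

Sourav Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

Bernard Derrida and Robert B. Griffiths. Directed polymers on disordered hierarchical lattices. *Europhysics Letters*, 8(2):111–116, 1989.

Jinshuo Dong, Aaron Roth, and Weijie J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society Series B*, 84(1):3–37, 2022.

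David Durfee and Ryan Rogers. Practical differentially private top-k selection with pay-what-you-get composition. In *NeurIPS*, 2019.

Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *Theory of Cryptography*, pp. 265–284, 2006.

Cynthia Dwork, Weijie Su, and Li Zhang. Differentially private false discovery rate control. *Journal of Privacy and Confidentiality*, 11(2), 2021.

I. M. Gelfand, R. M. Goresky, R. D. MacPherson, and V. V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics*, 63(3):301–316, 1987.

Richard Hladík and Jakub Tětek. Near-universally-optimal differentially private minimum spanning trees. arXiv:2404.15035, 2024.

Jacob Imola, Rasmus Pagh, and Lukas Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

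Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, pp. 94–103, 2007.

Ilan Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39(2):67–71, 1991.

Rasmus Pagh, Lukas Retschmeier, Hao Wu, and Hanwen Zhang. Optimal bounds for private minimum spanning trees via input perturbation. *Proceedings of the ACM on Management of Data*, 3(2), 2025.

Gang Qiao, Weijie Su, and Li Zhang. Oneshot differentially private top-k selection. In *ICML*, pp. 8672–8681, 2021.

David Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 108:225–239, 1987.

Adam Sealfon. Shortest paths and distances with differential privacy. In *PODS*, 2016.

Thomas Steinke and Jonathan Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017. arXiv:1704.03024.

## A Proof of Theorem 1

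**Part (a).** The variables $t_j=e^{\tilde h_j/\gamma}$ are independent exponential clocks with rates $\lambda_j=e^{-h_j/\gamma}$. Order the two consistent neighbors so that the rates under $h'$ are

$$\lambda_j'=(1-\beta_j)\lambda_j+e^\mu\beta_j\lambda_j,\qquad\beta_j\in[0,1].$$

The greedy algorithm finds $\hat S$ in $k$ stages. At each stage, let $J$ be the set of elements that can be added to the current independent set. Every element of $J$ could also have been added earlier, so its clock has not yet rung. By memorylessness, the stage reports the first arrival among fresh clocks indexed by $J$.

We simulate this stage from a variable $V$ that is $\mathrm{Exp}(1)$ under $h$ and $\mathrm{Exp}(e^\mu)$ under $h'$. Put $b=\sum_{j\in J}\beta_j\lambda_j$ and $b'=\sum_{j\in J}(1-\beta_j)\lambda_j$. Run two independent clocks, omitting any clock of rate zero:

- one rings at time $V/b$ and has label $j$ with probability $\beta_j\lambda_j/b$;
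- the other has rate $b'$ and has label $j$ with probability $(1-\beta_j)\lambda_j/b'$.

The time and label of the first arrival have the correct joint distribution under both inputs.

Thus the output of Algorithm 1 is one fixed randomized function of $k$ independent copies of $V$. The variable $\ln V$ is $\mathrm{Gum}(0,1)$ under $h$ and $\mathrm{Gum}(-\mu,1)$ under $h'$. Post-processing cannot lower a trade-off function, so both orders of the pair have trade-off function at least $B^k_\mu$.

**Part (b).** Put $\rho=e^{-\mu}$. We first record a consequence of $(r,\mu)$-GumDP. Let $\bar F$ be the survival function of a sum of $r$ independent $\mathrm{Exp}(1)$ variables. By the Neyman–Pearson lemma, the first trade-off function in Definition 2 is

$$f(\alpha)=1-\bar F(\rho\bar F^{-1}(\alpha)).$$

Its slope tends to $-\infty$ as $\alpha\to0$. The second trade-off function is at least $1-\rho^{-r}\alpha$, because its likelihood ratio is at most $\rho^{-r}$. For small $\alpha$, the tangent to $f$ at $\alpha$ therefore lies below both functions, and $B^r_\mu(\alpha)=f(\alpha)$.

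Since $\bar F(x)\asymp x^{r-1}e^{-x}$ for large $x$, an event of small probability $\alpha$ under one input has probability at most

$$C\alpha^\rho\big(\ln(1/\alpha)\big)^{(r-1)(1-\rho)}\tag{3}$$

under a consistent neighbor. Here $C$ depends only on $r$ and $\mu$.

Next we isolate the adjacent pair $S,S'$. Choose $u\in\mathbb R^m$ such that $S$ and $S'$ are the only minimizers of $u(\cdot)$ on $\mathcal F$. Consider the consistent neighbors $Hu$ and $Hu+\Delta\mathbf 1$, and subtract $Hu_j$ from each released value. As $H\to\infty$, the output distributions converge in total variation to those for the family $\{S,S'\}$ with inputs $0$ and $\Delta\mathbf1$. Thus (3) holds for these limiting distributions. We call them $P_1$ and $P_\rho$, since all their clocks have rate $1$ and rate $\rho$, respectively.

Let $G(t)$ be the geometric mean of the $d$ clocks in $S\setminus S'$. Let $q(y)$ be the probability that the geometric mean of $d$ independent $\mathrm{Exp}(1)$ variables exceeds $y$. Under $P_1$, the output $(S,t)$, with $t\in(0,\infty)^S$, has density $e^{-\sum_jt_j}q(G(t))$.

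To estimate $q$, integrate out one variable and substitute $ye^{s_i}$ for the others:

$$q(y)=y^{d-1}\int_{\mathbb R^{d-1}}e^{\sum_is_i}\exp\Big(-y\Big[\sum_ie^{s_i}+e^{-\sum_is_i}\Big]\Big)\,ds.$$

The bracket is strictly convex. It attains its minimum $d$ at $s=0$, with positive definite Hessian. Laplace's method, together with the continuity and positivity of $q$, gives

$$q(y)\asymp(1+y)^{(d-1)/2}e^{-dy},\qquad y\ge0.$$

Define $V(t)=\sum_{j\in S}t_j+dG(t)$. Let $E_x$ be the event that $S$ is selected and $V(t)>x$. Both $V$ and $G$ are positive and homogeneous of degree one. Integrating along rays in $(0,\infty)^S$ gives, for $x\ge1$,

$$P_1(E_x)\asymp\int_x^\infty v^{k-1}v^{(d-1)/2}e^{-v}\,dv\asymp x^\nu e^{-x},\qquad\nu=k-1+\frac{d-1}2.$$

By scaling, $P_\rho(E_x)=P_1(E_{\rho x})$. With $\alpha=P_1(E_x)$ and $x\to\infty$, it follows that

$$P_\rho(E_x)\asymp\alpha^\rho\big(\ln(1/\alpha)\big)^{\nu(1-\rho)}.$$

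Comparison with (3) gives $r-1\ge\nu$, which is (b). The final assertion follows from the theorem of Gelfand et al. (1987) stated in Section 2.2. ∎

## B Proof of Lemma 1

Let $U_{i,b}=e^{\theta(y-X_{i,b})}$, $Y_i=(U_{i,0}U_{i,1})^{1-\eta}$ and $a=\mathbb EY_1$. Tightness gives $a\ge0.99^2>0.98$. For $0<s<1$, integrating the tail bound gives

$$\mathbb EU_{i,b}^s\le1+\frac{24s}{1-s}\le\frac{24}{1-s}.$$

Take $s=(1-\eta)(1+\eta/2)\le1-\eta/2$. By independence,

$$\mathbb EY_1^{1+\eta/2}\le(48/\eta)^2.\tag{4}$$

In particular, $a$ is finite.

Let $X'$ be the soft minimum in the statement, and let $M=e^{\theta'(2y-X')}$. Then $M$ is the $\ell_q$ norm of $(Y_i/i)_{i\in[N]}$, with $q=1/(\theta'\tau)\in[2,\infty]$. Hence

$$\max_i\frac{Y_i}i\le M\le\Big(\sum_i\frac{Y_i^2}{i^2}\Big)^{1/2}.$$

For the upper tail and any $t>0$,

$$P(M\ge t)\le\sum_{i=1}^N\mathbb E\min\Big\{1,\frac{Y_1^2}{i^2t^2}\Big\}\le\mathbb E\int_0^\infty\min\Big\{1,\frac{Y_1^2}{x^2t^2}\Big\}dx=\frac{2a}t.\tag{5}$$

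For the lower tail, put $t_0=a/12\ge1/13$. The choice of $N$ gives $Nt_0\ge(100/\eta)^{4/\eta}$. By (4),

$$\mathbb E(Y_1-Nt_0)_+\le(48/\eta)^2(Nt_0)^{-\eta/2}\le0.48^2\le a/2.$$

Therefore

$$\sum_{i=1}^NP(Y_1\ge it_0)\ge\frac{\mathbb E\min\{Y_1,Nt_0\}}{t_0}-1\ge5.$$

Independence now gives $P(M<t_0)\le e^{-5}<0.01$.

Set $y'=2y-(\ln t_0)/\theta'$, so that $y'\le2y+3/\theta'$. Then $U'=e^{\theta'(y'-X')}$ equals $M/t_0$. We have shown that $P(U'<1)\le0.01$, and (5) gives $P(U'\ge t)\le24/t$. ∎

## C Proof of Lemma 2

The quantiles satisfy

$$Q((-\infty,q_-))\le p\le Q((-\infty,q_-]),\qquad Q((q_+,\infty))\le0.01\le Q([q_+,\infty)).$$

**Part (a).** Call a bundle *spoiled* if its good element has noise at least $q_+$ and at least three of its bad elements have noise at most $q_-$. Let $g_{Q,\tau}$ be the fraction of spoiled bundles.

The number of such bad elements is binomial with mean at least $2400m_0p=12$. By Chebyshev's inequality, it is at least three with probability at least $2/3$. Thus $\mathbb Eg_{Q,\tau}\ge0.01\cdot2/3=1/150$.

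In a spoiled bundle, the noisy cost of each of these bad elements exceeds that of the good element by at most $1-(q_+-q_-)$. If $q_+-q_->1$, this quantity is negative. Otherwise $\tau>1$, and it is less than $\tau$. In both cases the good element is selected with probability at most $1/(1+3/e)<1/2$. Each spoiled bundle therefore contributes at least $1/2$ to the expected cost.

**Part (b).** Subtracting a constant from all noise values leaves $X_1-X_2$ unchanged, so assume $q_-=0$. We round the noise and the temperature, in order to obtain part (c). Define

$$\zeta_j^\circ=\min\{\Gamma,\lfloor n\max\{\zeta_j,0\}\rfloor/n\},\qquad\tau^\circ=\lfloor D\tau\rfloor/D.$$

Let $X_s^\circ$ be defined like $X_s$, with $\zeta^\circ$ and $\tau^\circ$ in place of $\zeta$ and $\tau$.

We have $\zeta_j^\circ\ge0$ and $P(\zeta_j^\circ>1)\le0.01$. Hence $\zeta_j^\circ$ is $\theta_0$-tight at $y_0=1$. Soft minima add under series composition and combine by a soft minimum under parallel composition. Also $\tau^\circ\le1\le1/(2\theta_\ell)$ for every $\ell$.

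Applying Lemma 1 at each level shows that both $X_s^\circ$ are $\theta_L$-tight at a common point $y_L$. This point is determined by $\tau^\circ$ and the distribution of $\zeta_j^\circ$. Since $\theta_\ell\ge\theta_L=1/(2R)$, we have $y_\ell\le2y_{\ell-1}+6R$, and so $y_L\le7nR$. Tightness gives

$$P(y_L-16R\le X_s^\circ\le y_L)\ge1-0.01-24e^{-8}\ge0.98.$$

Let $g_{Q,\tau}$ indicate the event that both $X_s^\circ$ lie in this interval and that all $2m_0$ noise values on $\mathcal A^{(1)}$ and $\mathcal A^{(2)}$ are nonnegative. Then

$$\mathbb Eg_{Q,\tau}\ge1-0.04-2m_0p=0.95.$$

It remains to undo the rounding on this event. Let $\tilde X_s$ use the noise $\zeta^\circ$ and the true temperature $\tau$. The derivative of a soft minimum in the temperature is minus the entropy of the selected set. That entropy is at most $\ln|\mathcal A_L|\le D$. Therefore $|\tilde X_s-X_s^\circ|\le1$, and in particular $\tilde X_s\le7nR+1$.

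Since $\zeta\ge\zeta^\circ$ on these elements, $X_s\ge\tilde X_s$. For the other direction, a set containing an element with $\zeta_j^\circ=\Gamma$ has rounded cost at least $\Gamma\ge\tilde X_s+D+1$. When $0<\tau\le1$, all such sets together contribute at most half of the sum $e^{-\tilde X_s/\tau}$. When $\tau=0$, none of them is a minimizer. For every other set, the true cost exceeds the rounded cost by at most $1$. Hence $X_s\le\tilde X_s+1+\ln2$.

Thus $X_s^\circ-1\le X_s\le X_s^\circ+3$, and $|X_1-X_2|\le16R+4\le20R$.

**Part (c).** In the loud case, the function of $\iota$ is determined by the sets $\{j:z_j\ge q_+\}$ and $\{j:z_j\le q_-\}$. This gives at most $4^{m_1}$ possibilities.

In the quiet case, subtract $q_-$ and record for each $j\in[m_1]$ either that $z_j<0$ or the value of $z_j^\circ$. There are at most $K$ possible records per coordinate. These records and $\tau^\circ$ determine $y_L$, and hence the function. This gives at most $(D+1)K^{m_1}$ possibilities.

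Since $K\ge\max\{4,D+2\}$, the total is at most $K^{m_1+1}$. ∎

## D Proof of Lemma 3

For a uniformly random map $\iota:\Omega\to[m_1]$, the coordinates of $z\circ\iota$ are i.i.d. from $Q_z$. The map fails to be injective with probability at most $|\Omega|^2/(2m_1)=0.001$. Under a uniformly random injection, each function in Lemma 2(c) therefore has mean at least $\mathbb Eg_{Q_z,\tau}-0.001$.

Draw $W$ independent uniform injections. By Hoeffding's inequality, the average of any one function falls more than $0.001$ below its mean with probability at most

$$e^{-2W/10^6}\le K^{-2m_1}.$$

A union bound over at most $K^{m_1+1}$ functions leaves positive probability that this happens for none of them. ∎

## E Proof of Theorem 2

Let $\alpha>0$ be any finite upper bound on the error. If there is none, the theorem is immediate. Rescaling $h,z,\tau,\Delta$ and $\alpha$ by a common factor preserves privacy and the ratio $\alpha/\Delta$. We may therefore assume $\alpha=n/25000$. We will show that

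$$\Delta\le122R(\varepsilon+\delta)/n.\tag{6}$$

Since $n\ge k/2$ and $R\le k^{2\eta}$, this proves the theorem.

**Restriction to one copy.** Fix $w$ and one of the subfamilies $\mathcal C$ and $\mathcal A^{(1)}\cup\mathcal A^{(2)}$. Transfer an input for that subfamily through $\iota_w$. Give value $0$ to the elements of $I_w$ and value $H$ to all remaining elements.

The only feasible sets that avoid the remaining elements are the sets of that subfamily in copy $w$. By dominated convergence, as $H\to\infty$, the output distribution tends to that of the oneshot mechanism on the subfamily with noise $z\circ\iota_w$ and temperature $\tau$. The noise on $I_w$ is common to all these sets and has no effect. The privacy inequalities and the error bound pass to the limit.

Let $Q$ be the empirical distribution of $z_1,\dots,z_{m_1}$, and write $g_w=g_{Q,\tau}(z\circ\iota_w)$. These objects are random, as functions of $(z,\tau)$.

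**Accuracy forces quiet noise.** Apply the error bound to $\mathcal C$ in copy $w$, with input $h^C$. The optimum is zero, so Lemma 2(a) gives

$$\alpha\ge\frac n2\,\mathbb E[g_w\mathbf1_{\mathrm{loud}}].$$

Average over $w$ and apply Lemma 3:

$$\frac n{25000}\ge\frac n2\Big(\frac1{150}-0.002\Big)P(\mathrm{loud})\ge\frac n{500}P(\mathrm{loud}).$$

Thus $P(\mathrm{quiet})\ge0.98$.

**Quiet noise exposes a small shift.** By Lemmas 2(b) and 3, the average of $g_w$ over $w$ is at least $0.948$ whenever $(Q,\tau)$ is quiet. Hence there is a nonrandom $w$ for which the event

$$\tau\le1\quad\text{and}\quad|X_1(z\circ\iota_w)-X_2(z\circ\iota_w)|\le20R\tag{7}$$

has probability at least $0.98\cdot0.948>0.92$.

Restrict to $\mathcal A^{(1)}\cup\mathcal A^{(2)}$ in this copy. Obtain $h^\pm$ from $h^A$ by adding $\pm25R/n$ to every element of $\mathcal A^{(1)}$. Given $(z,\tau)$ with $\tau>0$, the output lies in $\mathcal A^{(1)}$ with probability

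$$\Big(1+\exp\big((X_1\pm25R-X_2)/\tau\big)\Big)^{-1}.$$

On the event (7), this is below $0.01$ for $h^+$ and above $0.99$ for $h^-$. The same conclusion holds at $\tau=0$. The unconditional probabilities are therefore at most $0.09$ and at least $0.91$. The two output distributions have total variation distance at least $0.82$.

**Comparison with privacy.** Let $t$ be the total variation distance between the outputs on two consistent neighbors. Adding the DP inequalities for an optimal event and its complement gives $1+t\le e^\varepsilon(1-t)+2\delta$. Hence

$$t\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta\le0.6.$$

The inputs $h^-$ and $h^+$ are joined by $J=\lceil50R/(n\Delta)\rceil$ steps between consistent neighbors. Thus $J(\varepsilon/2+\delta)\ge0.82$. In particular $J\ge2$, so $J\le100R/(n\Delta)$. These inequalities give (6).

**The i.i.d. case.** For $\mathcal P_{k,\eta}$, use the single copy of $\mathcal G$ and let $Q$ be the common distribution of the noise coordinates. If $(Q,\tau)$ were loud, Lemma 2(a) would give $\alpha\ge n/300$, a contradiction. So it is quiet, and Lemma 2(b) gives (7), with $\iota_w$ the identity, with probability at least $0.95$. The rest of the argument is unchanged. ∎

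## F Proof of Theorem 3

The least cost in a family of $b$-sets changes by at most $b\Delta$ between neighbors. Each call to $\mathrm{Choose}$ is therefore an $(\varepsilon_0,0)$-DP exponential mechanism. There are at most $n+1\le k$ calls.

We use three facts from Bun & Steinke (2016):

- an $(\varepsilon_0,0)$-DP mechanism satisfies $(\varepsilon_0^2/2)$-zero-concentrated DP;
- these parameters add under adaptive composition;
- parameter $\xi$ implies $(\xi+2\sqrt{\xi\ln(1/\delta)},\delta)$-DP.

Here $\xi=k\varepsilon_0^2/2=\varepsilon^2/(8\ln(1/\delta))$. The resulting first privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2<\varepsilon$.

For accuracy, consider a call $\mathrm{Choose}(b)$ with $M$ options. The expected selected value equals the soft minimum at temperature $2b\Delta/\varepsilon_0$, plus that temperature times the entropy of the choice. It therefore exceeds the least value by at most $2b\Delta\ln M/\varepsilon_0$.

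The error of the final set is the sum of these excesses over all calls. There are three kinds of contribution.

- The first call has at most $m^2$ options and contributes at most $4k\Delta\ln m/\varepsilon_0$.
- In $\mathcal C$, the $n$ calls contribute at most $2n\Delta\ln m/\varepsilon_0$.
- In $\mathcal A_L$, there are $2^{L-\ell}$ calls at level $\ell$, each with $b=2^\ell$ and $N$ options. They contribute at most $2n\Delta L\ln N/\varepsilon_0\le2n\Delta\ln m/\varepsilon_0$.

Only one of the last two cases occurs in a run. The error is therefore at most

$$\frac{6k\Delta\ln m}{\varepsilon_0}=\frac{12\Delta k^{3/2}\sqrt{\ln(1/\delta)}\,\ln m}{\varepsilon}.$$

∎
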